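# Learning the structure of a network from the sizes of its components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be learned about a sparse random graph when only the sizes of its connected components are observed. Lugosi, Neu and Olkhovskaya use this feedback for online influence maximization: the learner selects a vertex and counts its component up to a censoring level $K$. We show that in stochastic block models the limiting distribution of component sizes determines the probability of every finite component shape. Consequently, a block model without a giant component is identified by its component sizes, up to merging equivalent communities. This fails for general inhomogeneous random graphs, even with smooth kernels. We then ask how far one has to count. For almost every model with $S$ communities, $K=S+2$ allows polylogarithmic regret. In the worst case, the smallest level that allows sublinear regret lies between $e^{\Omega(S)}$ and $e^{O(S\log S)}$. Bounds of the same order hold for deciding whether there is a giant component.

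## 1. Introduction

Much work on diffusion in networks concerns the choice of a vertex from which a cascade reaches many others. See Kempe, Kleinberg and Tardos (2003) for the offline problem, and Wen et al. (2017) and Wang and Chen (2017) for sequential versions in which the learner sees the edges used by each cascade.

Lugosi, Neu and Olkhovskaya (2021) consider much weaker feedback. In each round a fresh sparse random graph is drawn. The learner selects a vertex and is told the size of its component, with the count stopped at a level $K$. They treat this count as a biased measurement of influence and control the bias by letting $K$ grow, with the time horizon in the subcritical regime and with the number of vertices in the supercritical regime.

A count may also be regarded as a measurement of the network itself, although it reveals no vertex names, communities or edges. This leads to the question of this paper: *what do component sizes determine about the model, and how far must one count before there is nothing more to learn?*

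For stochastic block models, we find that sizes carry as much information as the shapes of all finite components. However, this information can appear very late. A model with $S$ communities has $O(S^2)$ parameters, yet the existence of a giant component can be hidden from exponentially many of the component-size probabilities. We bound the required censoring level from both sides, up to a factor $\log S$ in the exponent.

Section 2 presents the results on identification. Section 3 treats censoring and influence maximization, and Section 4 discusses related work. Section 5 collects facts on branching processes, and Sections 6–8 contain the proofs.

### 1.1. Problem setup

Let $G_1,G_2,\dots$ be independent copies of a random graph on $[n]$, and let $C_{i,t}$ be the component of vertex $i$ in $G_t$. In each round $t=1,\dots,T$:

1. the learner selects a vertex $A_t$;
2. it observes $\min(|C_{A_t,t}|,K)$ and nothing else;
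3. it earns the unobserved reward $|C_{A_t,t}|$.

The learner may know $T$. The *influence* of $i$ is $c_i=\mathbb E|C_{i,1}|$, and $c^*=\max_i c_i$. We are interested in networks much larger than the horizon, so we use the normalized regret

$$
\overline R_T=\limsup_{n\to\infty}\ \frac1{c^*}\,\mathbb E\sum_{t=1}^T(c^*-c_{A_t})\ \in[0,T].
$$

### 1.2. Stochastic block models

A *model* with $S$ communities is a pair $(\pi,\kappa)$, where $\pi$ is a positive probability vector and $\kappa$ is a symmetric $S\times S$ matrix with positive entries. Before the first round, the vertices are divided uniformly at random into communities of fixed sizes $n_a=\pi_an+O(1)$. The division is hidden from the learner, and the graphs and influences above are defined conditionally on it. Vertices in communities $a$ and $b$ are joined independently with probability $\min(\kappa_{ab}/n,1)$.

The *mean matrix* is $M=\kappa\,\mathrm{diag}(\pi)$. It is *subcritical*, *critical* or *supercritical* according as its spectral radius $\Lambda(M)$ is less than, equal to or greater than one.

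For any nonnegative square matrix $M$, consider the branching process in which an individual of type $a$ has independent $\mathrm{Poisson}(M_{ab})$ numbers of children of each type $b$. Starting from type $a$, let $\mathcal T(a)$ be the rooted family tree with types erased, and let $B(a)$ be its size. The component of a vertex in community $a$ converges locally to $\mathcal T(a)$ (Bollobás, Janson and Riordan, 2007). In particular, the feedback converges in distribution to $\min(B(a),K)$. We write

$$
g_a(z)=\sum_{k\ge1}\mathbb P[B(a)=k]\,z^k .
$$

A partition of the types is *equitable* if, for all classes $I$ and $J$, the sum $\overline M_{IJ}=\sum_{b\in J}M_{ab}$ is the same for every $a\in I$. Merging the classes gives the *quotient* model

$$
\overline\pi_I=\sum_{a\in I}\pi_a,\qquad \overline\kappa_{IJ}=\overline M_{IJ}/\overline\pi_J .
$$

A model and its quotient have the same family trees, so identification up to a common quotient is the most one can hope for. A model whose communities have distinct expected degrees has no proper quotient.

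## 2. Observations of component size

### 2.1. Block models

Our analysis rests on two properties of the series $g_a$. The first says that they satisfy only the obvious linear relations.

**Lemma 1.** *For any nonnegative square matrix $M$, every pairwise non-proportional subfamily of the $g_a$ is linearly independent.*

The second limits how nearly a linear relation can hold. The *order* of a nonzero power series is the exponent of its first nonzero term. Define the *index* $\nu(M)$ as the largest order of a nonzero series in the linear span of the $g_a$, and put

$$
N(S)=2(2S)^{2S+2}+1 .
$$

**Lemma 2.** *Every nonnegative $S\times S$ matrix satisfies $\nu(M)\le N(S)$. For every $\pi$ and Lebesgue almost every $\kappa$, the model $(\pi,\kappa)$ has index $S$.*

These lemmas lead to our first main result.

**Theorem 3 (Sizes determine shapes).** *Consider two models with $S$ and $S'$ communities. Draw the root types of their branching processes from arbitrary distributions $p$ and $p'$, and let the resulting trees $\mathcal T,\mathcal T'$ have sizes $B,B'$. Suppose that*

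$$
\mathbb P[B=k]=\mathbb P[B'=k]\qquad\text{for all }k\le N(S+S').
$$

*Then $\mathbb P[\mathcal T=\tau]=\mathbb P[\mathcal T'=\tau]$ for every finite rooted tree $\tau$. If one of the models is not supercritical, then neither is, and the two models have a common quotient.*

The proofs are in Section 6. The theorem needs no rank or genericity assumption. With $p=\pi$, it says that the limiting histogram of component sizes identifies a subcritical block model up to a common quotient. With $p$ a point mass, it says that the cascade-size distribution of a *single vertex* does so too.

### 2.2. General kernels

In a general inhomogeneous random graph, types have a distribution $\mu$ on an arbitrary space. The children of an individual of type $x$ form a Poisson process with intensity $\kappa(x,y)\mu(dy)$. Theorem 3 does not extend to this setting, even if the size distribution is known for every type.

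**Theorem 4.** *There are a probability density $\mu$ on the circle and smooth, positive, symmetric, subcritical kernels $\kappa_\varepsilon$, $|\varepsilon|\le1/20$, with the following properties. For every type $x$, the law of $B(x)$ does not depend on $\varepsilon$. The laws of the family tree of a $\mu$-distributed root are pairwise different.*

The kernels are explicit and have rank at most four. They are given in Section 6.

## 3. Censored observations

### 3.1. Detecting the giant component

The bound $N(S+S')$ in Theorem 3 is much larger than a parameter count would suggest. The next result shows that exponential growth is necessary. For $j\ge1$, let

$$
k_j=5\cdot3^{j-1}.
$$

**Theorem 5 (A hidden phase transition).** *For every $j\ge1$ there are a critical model $(\pi,\kappa)$ with $3j+2$ communities and a vector $h$ such that, for all sufficiently small $|\varepsilon|$, the models $(\pi,\kappa+\varepsilon hh^{\mathsf T})$ satisfy the following.*

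1. *They are subcritical for $\varepsilon<0$ and supercritical for $\varepsilon>0$.*
2. *For every community $a$ and every $k\le k_j$, the probability $\mathbb P[B(a)=k]$ does not depend on $\varepsilon$.*

For example, there are two models with 62 communities, only one of which has a giant component, whose first five billion size probabilities agree exactly in every community.

Theorem 5 is proved in Section 7. Consider the smallest $K$ for which the limiting censored law at a uniformly random vertex decides supercriticality among all models with at most $S\ge5$ communities. By Theorems 3 and 5, it lies between $3^{S/3-1}$ and $N(2S)+1$.

### 3.2. Learning with censored feedback

For a matrix $M$ with positive entries, define the *relative influence* $r(M)$ as the vector with largest coordinate one that is proportional to

- $(I-M)^{-1}\mathbf 1$, if $M$ is subcritical;
- the right Perron eigenvector, if $M$ is critical;
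- the vector of survival probabilities, if $M$ is supercritical.

Lemma 9 below shows that $r_a(M)$ is the limit of $c_i/c^*$ for vertices $i$ in community $a$.

Our algorithm uses the identity $\log(g_a/z)=\sum_bM_{ab}(g_b-1)$, which is linear in $M$. It estimates the first coefficients of the $g_a$, fits a mean matrix by linear programming, and computes influence from the fit. As in Lugosi, Neu and Olkhovskaya (2021), it works on a random subsample of the vertices.

> **Algorithm 1.** Count and fit.
>
> **Parameters:** $K$ and $T$. Set $m=\lceil\log^{3/2}T\rceil$ and $\eta=m^{-1/6}$.
>
> 1. Draw a uniformly random set $V_0$ of $m$ vertices and select each of them $m$ times. Let $\widehat p_{i,k}$ be the frequency of the feedback $k$ at vertex $i$, and put $\widehat g_i=\sum_{k<K}\widehat p_{i,k}z^k$.
> 2. Choose a maximal set $U\subseteq V_0$ such that, for distinct $i,j\in U$, some coefficient of $\widehat g_i-\widehat g_j$ exceeds $2\eta$ in absolute value.
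> 3. Maximize $\min_{i,j}X_{ij}$ over nonnegative matrices $X$ indexed by $U$, subject to the following constraints. For every $i\in U$, the coefficients of $1,z,\dots,z^{K-2}$ in
> $$\log(\widehat g_i/z)-\sum_{j\in U}X_{ij}(\widehat g_j-1)$$
> are at most $\sqrt\eta$ in absolute value.
> 4. In all remaining rounds, select a vertex $i\in U$ maximizing $r_i(X)$. If step 3 is undefined or has no positive solution, select any vertex.

**Theorem 6.** *For every model and every $K\ge\nu(M)+2$, there is a $T_0$ such that Algorithm 1 satisfies*

$$
\overline R_T\le2\log^3T\qquad\text{for all }T\ge T_0 .
$$

The proof is in Section 8. The algorithm is told neither the number of communities nor the regime, and critical models are included. By Lemma 2, the level $S+2$ suffices for almost every model with $S$ communities, and $N(S)+2$ suffices for all of them.

At lower censoring levels, a learner may lose nearly all of the attainable reward.

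**Theorem 7.** *Let $j\ge1$, $K\le k_j+1$ and $\delta\in(0,1)$. In each of the three regimes there is a model with $6j+4$ communities on which every learner, even one that knows $(\pi,\kappa)$, satisfies*

$$
\overline R_T\ge(1-\delta)T\qquad\text{for all }T .
$$

The proof is in Section 7. Note that the model does not depend on $T$. Taking $j=\lfloor(S-4)/6\rfloor$ and combining the two theorems gives the following.

**Corollary 8.** *Let $K^*(S)$ be the smallest censoring level at which some learner achieves $\overline R_T=o(T)$ on every model with at most $S$ communities. For $S\ge10$,*

$$
\tfrac14\,3^{S/6}\ \le\ K^*(S)\ \le\ (2S)^{2S+3}.
$$

## 4. Discussion

**Previous work.** The closest identification result is Theorem 4.2 of Bollobás and Riordan (2011), by which the law of the whole family tree determines a kernel up to a common quotient. Hladký, Hng and Limbach (2024) give a characterization in terms of fractional isomorphism. Theorem 3 shows that for block models without a giant component, the size of the tree is enough. Theorem 4 shows that this strengthening is false for general kernels.

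For a single type, total progeny determines the offspring law through the classical functional equation (Otter, 1949). With several unobserved types, one sees only a mixture of the coordinates of an implicitly defined vector. Allman, Matias and Rhodes (2011) identify block models from a different kind of data, the joint law of all edges among a fixed set of vertices. For the forward problem of computing component statistics from a block model, see Franchi and Newman (2026).

Lugosi, Neu and Olkhovskaya (2021) cover general bounded non-critical kernels whose regime is known. They point out that a constant censoring level would suffice, but that its value depends on the unknown distribution. They also show that degree feedback suffices for block models with a common rate between communities, under an additional assumption in the supercritical case. Theorem 6 covers every block model with positive rates, at a level depending only on $S$.

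We use two results from outside probability: the power-series form of Schanuel's conjecture, proved by Ax (1971), and a multiplicity estimate of Binyamini (2016), which refines Gabrielov (1999). The link between linear independence and identifiability of mixtures is due to Yakowitz and Spragins (1968). Taking repeated powers is a familiar way of producing zeros of high multiplicity. Section 7 carries it out within symmetric block models.

**Tightness of the bounds.** Corollary 8 leaves a factor $\log S$ in the exponent, and we do not know whether $K^*(S)=e^{\Theta(S)}$. Theorem 6 is instance-dependent: $T_0$ is not explicit, and unlike Lugosi, Neu and Olkhovskaya we give no worst-case bound for a fixed horizon. All our regret statements take $n\to\infty$ first. The models of Theorems 5 and 7 are close to critical and finely tuned. Some tuning is unavoidable, since almost every model has index $S$.

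## 5. Multi-type branching processes

Products, exponentials and inequalities of vectors are taken coordinatewise. Conditioning on the first generation gives

$$
g=z\exp\bigl(M(g-\mathbf 1)\bigr).\tag{1}
$$

This is the case $A=M$, $w=e^{-M\mathbf 1}$ of the equation

$$
s=z\,w\exp(As),\tag{2}
$$

in which $A$ may be any real matrix. We consider solutions in power series without constant term. The coefficient of $z^k$ on the right of (2) involves only lower coefficients of $s$, so induction gives the following.

**(U)** Equation (2) has exactly one such solution $s$. If $\widetilde s$ has no constant term and satisfies (2) up to an error $O(z^{k+1})$, then $s=\widetilde s+O(z^{k+1})$.

By the implicit function theorem, the solution converges near zero.

Let $\rho=\mathbf 1-g(1)$ be the vector of survival probabilities. If $M$ has positive entries, then $\rho=0$ when $\Lambda(M)\le1$, and all coordinates of $\rho$ are positive otherwise. Moreover, $0$ and $\rho$ are the only solutions of $x=\mathbf 1-e^{-Mx}$ in $[0,1]^S$ (Harris, 1963, Chapter II).

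For a block model, let $c=(c_a)$ list the influences of the communities. Apart from $i$ itself, the component of $i$ is covered by the components of its neighbours in the graph with $i$ removed. That graph is independent of the edges at $i$. This gives the first inequality below, and local convergence gives the second:

$$
c\le\mathbf 1+(M+o(1))\,c,\qquad
\liminf_{n\to\infty}c_a\ge\mathbb EB(a)=\sum_{k\ge0}(M^k\mathbf 1)_a .\tag{3}
$$

**Lemma 9.** *The map $r$ is continuous on positive matrices of a given size, and*

$$
r_a(M)=\lim_{z\uparrow1}\frac{1-g_a(z)}{\max_b(1-g_b(z))}.\tag{4}
$$

*In every block model, $c_a/c^*\to r_a(M)$ as $n\to\infty$.*

**Proof.** We first show that

$$
x\ge0,\quad\max_ax_a=1,\quad x=Mx+\gamma\mathbf 1,\quad\gamma\ge0
\qquad\Longrightarrow\qquad x=r(M).\tag{5}
$$

Multiplying the equation by the positive left Perron vector shows that either $\gamma>0$ and $\Lambda(M)<1$, or $\gamma=0$ and $\Lambda(M)=1$. In both cases $x=r(M)$. Conversely, if $\Lambda(M)\le1$, then $r(M)$ satisfies such an equation with $\gamma\in[0,1]$.

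For continuity, let $M_k\to M$ and pass to a subsequence along which $r(M_k)\to x$. If infinitely many $M_k$ are not supercritical, then $x$ satisfies the hypothesis of (5). Otherwise, we may assume that $\rho(M_k)$ converges to a solution of $y=\mathbf 1-e^{-My}$. If this solution is nonzero, it equals $\rho(M)$, and $x=r(M)$. If it is zero, dividing the equation for $\rho(M_k)$ by $\max_a\rho_a(M_k)$ gives $x=Mx$, and (5) applies.

Formula (4) is immediate in the supercritical case. Otherwise $f=\mathbf 1-g(z)$ tends to zero as $z\uparrow1$, and (1) reads

$$
-\log(\mathbf 1-f)=Mf-(\log z)\mathbf 1 .
$$

Hence every limit point of $f/\max_af_a$ satisfies the hypothesis of (5).

It remains to identify the limit of $c/c^*$. In the subcritical case, (3) gives $c\to(I-M)^{-1}\mathbf 1$. In the critical case, (3) gives $c^*\to\infty$ and $x\le Mx$ for every limit point $x$ of $c/c^*$. Multiplying by the left Perron vector forces $x=Mx$.

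In the supercritical case, the largest component contains $\rho_a\pi_an+o_{\mathbb P}(n)$ vertices of community $a$, and the second largest has size $o_{\mathbb P}(n)$ (Bollobás, Janson and Riordan, 2007, Sections 3 and 9). By symmetry within communities, $c_a/n\to\rho_a\sum_b\pi_b\rho_b$. ∎

## 6. Proofs of Theorems 3 and 4

**Proof of Lemma 1.** We use the following theorem of Ax (1971). *If $y_1,\dots,y_d\in z\mathbb C[[z]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(z,y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d$ over $\mathbb C(z)$.*

Put $f_a=(Mg)_a$, so that $g_a=w_aze^{f_a}$ with $w_a>0$. The additive group generated by the $f_a$ is finitely generated and torsion-free. Let $y_1,\dots,y_d$ be a basis of it, and put $E_i=e^{y_i}$. Each $g_a$ is then $w_az$ times a Laurent monomial in $E_1,\dots,E_d$.

Each $y_i$ is a linear combination of the $f_a$, hence of the $g_a$, and therefore belongs to $\mathbb C(z,E_1,\dots,E_d)$. By Ax's theorem, the $E_i$ are algebraically independent over $\mathbb C(z)$. Distinct Laurent monomials in them are thus linearly independent. Non-proportional series $g_a$ correspond to distinct monomials, which proves the lemma. ∎

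**Proof of Lemma 2.** We use Corollary 1 of Binyamini (2016). *Consider a polynomial vector field of degree at most $\delta$ on $\mathbb C^D$, and a polynomial $P$ of degree at most $d$, where $d\ge D-1$. At a point where the field is nonzero, the order of vanishing of $P$ along the trajectory, if finite, is at most*

$$
2^{D+1}\bigl(d+(D-1)(\delta-1)\bigr)^D .
$$

Let $u=g/z$ and $Q=I-z\,\mathrm{diag}(u)M$. Differentiating $u=\exp(M(zu-\mathbf 1))$ gives $Qu'=\mathrm{diag}(u)Mu$. Thus the curve $(z,u(z))$ is tangent to the vector field

$$
\bigl(\det Q,\ \mathrm{adj}(Q)\,\mathrm{diag}(u)Mu\bigr)
$$

on $\mathbb C^{S+1}$, which has degree at most $2S$. The first component of the field equals one at $(0,u(0))$. So the curve is the trajectory through this point, and $z$ is a local parameter on it.

Apply the estimate to $P=h^{\mathsf T}u$, with $D=S+1$, $d=S$ and $\delta=2S$. A nonzero series $h^{\mathsf T}g=z\,h^{\mathsf T}u$ then has order at most $1+2^{S+2}(2S^2)^{S+1}=N(S)$.

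For the second assertion, fix $\pi$. The determinant of the matrix $([z^k]g_a)_{a,k\le S}$ is an analytic function of the real symmetric matrix $\kappa$, with $g$ defined by (1). If $M$ is diagonal with distinct entries $\lambda_a\in(0,1)$, then

$$
[z^k]g_a=\frac{k^{k-1}}{k!}\,\lambda_a^{-1}\bigl(\lambda_ae^{-\lambda_a}\bigr)^k .
$$

The numbers $\lambda_ae^{-\lambda_a}$ are distinct and nonzero, so the determinant is nonzero by Vandermonde's formula. It is therefore nonzero for almost every $\kappa$, and whenever it is nonzero the index equals $S$. ∎

**Proof of Theorem 3.** Let $X=\mathrm{diag}(M,M')$, indexed by the disjoint union of the two sets of types, and let $g$ be its vector of generating functions. Put $v=(p,-p')$. By the hypothesis and Lemma 2,

$$
\sum_av_ag_a=0.\tag{6}
$$

Let $q_a=g_a(1)>0$. Children with finite and with infinite lines of descent form independent Poisson families. Hence the process conditioned on extinction is the Poisson branching process with mean matrix $\widetilde X_{ab}=X_{ab}q_b$. Its generating functions are $\widetilde g_a=g_a/q_a$.

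Partition the types according to equality of $\widetilde g_a$. Since $\widetilde g_a(1)=1$, the series of different classes are not proportional. By Lemma 1, they are linearly independent.

If $a$ and $a'$ lie in the same class, then (1) gives

$$
\sum_b(\widetilde X_{ab}-\widetilde X_{a'b})(\widetilde g_b-1)=0 .
$$

Setting $z=0$ shows that the two row sums agree. Linear independence then gives $\sum_{b\in J}\widetilde X_{ab}=\sum_{b\in J}\widetilde X_{a'b}$ for every class $J$. So the partition is equitable for $\widetilde X$, and the law of the conditioned tree depends only on the class $I$ of its root. Call this law $P_I$.

Applying linear independence to (6) gives $\sum_{a\in I}v_aq_a=0$ for every class $I$. Therefore, for every finite rooted tree $\tau$,

$$
\mathbb P[\mathcal T=\tau]-\mathbb P[\mathcal T'=\tau]=\sum_IP_I(\tau)\sum_{a\in I}v_aq_a=0 .
$$

In particular, the two trees have the same probability of being finite, so either both models are supercritical or neither is. Suppose neither is. Then $q=\mathbf 1$ and $\widetilde X=X$.

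Since $\sum_{a\in I}v_a=0$ for all $I$, some class contains a type from each model. These two types have the same expected number of children in each class. As $M$ and $M'$ have positive entries, every class must contain types from both models. The partition thus induces quotients of the two models with the same mean matrix $\overline M$. The relations $\overline\pi_I\overline M_{IJ}=\overline\pi_J\overline M_{JI}$ determine $\overline\pi$, and hence $\overline\kappa$. ∎

**Proof of Theorem 4.** On $\mathbb R/2\pi\mathbb Z$, let

$$
\mu(x)=\frac{1+\frac14\cos x+\frac14\sin2x}{2\pi},\qquad
\phi(x)=\frac12+\frac14\cos x,\qquad
d=\phi*\mu=\frac12+\frac1{32}\cos x .
$$

Define

$$
h=\frac{\mu'}{\mu}-d',\qquad\kappa_\varepsilon(x,y)=\phi(x-y)+\varepsilon h(x)h(y).
$$

Since $|h|\le2$, the kernels take values in $[1/20,19/20]$, and so they are positive and subcritical. For $z\in[0,1]$, the generating function is the unique $[0,1]$-valued solution of

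$$
g_x=z\exp\int\kappa_\varepsilon(x,y)(g_y-1)\mu(y)\,dy,\tag{7}
$$

because the right-hand side is a contraction in the supremum norm.

Let $g$ be the solution for $\varepsilon=0$, and put $t(x)=\mu(x)g_x(z)$. Then $t=z\mu e^{-d}e^{\phi*t}$, and differentiation in $x$ gives $t'=(h+\phi'*t)\,t$. Integrate over the circle. The left side gives zero, and $\int t\,(\phi'*t)=0$ because $\phi'$ is odd. Hence

$$
\int h(x)g_x(z)\mu(x)\,dx=0\qquad\text{for all }z\in[0,1].
$$

Taking $z=1$ gives $\int h\mu=0$ as well. So $g$ solves (7) for every $\varepsilon$, which proves the first assertion.

Since $\int h\mu=0$, the expected number of children of type $x$ is $d(x)$ for every $\varepsilon$. The expected size of the third generation of a $\mu$-distributed root is therefore

$$
\iint d(x)\kappa_\varepsilon(x,y)d(y)\mu(x)\mu(y)\,dx\,dy=\text{const}+\varepsilon\Bigl(\int h\,d\,\mu\Bigr)^2 .
$$

We have $\int\mu'd=0$ and $dd'=-2^{-6}\sin x-2^{-11}\sin2x$. Thus $\int h(x)d(x)\mu(x)\,dx=2^{-14}\ne0$, and the expectation is strictly increasing in $\varepsilon$. ∎

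## 7. Proofs of Theorems 5 and 7

We first construct high-order cancellations without requiring nonnegative matrix entries. A *system* is a pair $(w,A)$, with $w$ a positive vector and $A$ a real symmetric matrix. Its *solution* is the power series $s(y)=y\,w\exp(As(y))$ given by (U). Its *span* is the real linear span of the coordinates of $s$.

**Lemma 10.** *If the span of a system with $S$ types contains a series of order $\omega$, then the span of some system with $S+3$ types contains series of orders $2\omega+1$ and $3\omega+1$.*

**Proof.** Let $h^{\mathsf T}s$ have order $\omega$. Replace type 1 by four types $o_0,\dots,o_3$, each of weight $w_1/4$, and call the new weight vector $\widetilde w$. Form $\widetilde A$ and $\widetilde h$ by repeating the row, column and entry belonging to type 1. The solution $\widetilde s$ of $(\widetilde w,\widetilde A)$ equals $s_1/4$ on each new type and agrees with $s$ elsewhere.

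Let $\theta$ equal $i-\frac32$ at $o_i$ and zero elsewhere, and set

$$
A^+=\widetilde A+\theta\widetilde h^{\mathsf T}+\widetilde h\theta^{\mathsf T}.
$$

Since $\theta^{\mathsf T}\widetilde s=0$ and $\widetilde h^{\mathsf T}\widetilde s=h^{\mathsf T}s$, we have $A^+\widetilde s=\widetilde A\widetilde s+O(y^\omega)$. By (U), the solution $s^+$ of $(\widetilde w,A^+)$ equals $\widetilde s+O(y^{\omega+1})$. In particular, $L=\widetilde h^{\mathsf T}s^+$ has order exactly $\omega$.

Rows $o_i$ and $o_0$ of $A^+$ differ by $i\widetilde h^{\mathsf T}$, so $s^+_{o_i}=s^+_{o_0}(e^{L})^i$ for $i=0,\dots,3$. The span therefore contains $s^+_{o_0}(e^L-1)^2$ and $s^+_{o_0}(e^L-1)^3$, which have the required orders. ∎

**Proof of Theorem 5.**

**Step 1.** Start from $w=(1,1)$ and $A=\mathrm{diag}(0,1)$, for which $s_2-s_1$ has order $\omega_0=2$. Apply Lemma 10 a total of $j$ times, with $\omega_i=3\omega_{i-1}+1$. This gives a system $(w,A)$ with $3j+2$ types. Its span contains a series $\ell_2$ of order $2\omega_{j-1}+1=k_j$ and a series $\ell_3$ of larger order.

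The functions $\ell_2$ and $(\ell_3/\ell_2)'$ are analytic near zero and not identically zero. So both are nonzero at every sufficiently small $y_0>0$. For such a $y_0$, choose $h$ so that

$$
H:=h^{\mathsf T}s=\ell_3-\frac{\ell_3(y_0)}{\ell_2(y_0)}\,\ell_2 .
$$

Then

$$
H(y)=O(y^{k_j}),\qquad H(y_0)=0,\qquad H'(y_0)\ne0.\tag{8}
$$

**Step 2.** We turn the system into a critical model. Define

$$
\sigma=\sum_as_a(y_0),\quad
\pi_a=\frac{s_a(y_0)}\sigma,\quad
\psi_a=\frac{y_0s_a'(y_0)}{s_a(y_0)},\quad
\lambda=\frac1{\sum_a\pi_a\psi_a},\quad
\kappa=\sigma A+\lambda\mathbf 1\mathbf 1^{\mathsf T}.
$$

As $y_0\downarrow0$, we have $\sigma\to0$, $\psi\to\mathbf 1$ and $\lambda\to1$. Fix $y_0$ so small that $\pi$, $\psi$ and $\kappa$ are positive. Logarithmic differentiation of the equation for $s$ gives

$$
\psi=\mathbf 1+\sigma A\,\mathrm{diag}(\pi)\psi=M\psi .
$$

Since $\psi$ is positive, $(\pi,\kappa)$ is critical.

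**Step 3.** We compute its generating functions. Let $y(z)$ be the power series inverse of

$$
z=\frac y{y_0}\exp\Bigl(-\lambda\Bigl(\frac1\sigma\sum_as_a(y)-1\Bigr)\Bigr),
$$

and put $F_a(z)=s_a(y(z))/s_a(y_0)$. Writing $y=y(z)$, we have

$$
M(F-\mathbf 1)=A\bigl(s(y)-s(y_0)\bigr)+\lambda\Bigl(\frac1\sigma\sum_as_a(y)-1\Bigr)\mathbf 1 .
$$

It follows that

$$
z\exp\bigl(M(F-\mathbf 1)\bigr)=\frac y{y_0}\exp\bigl(A(s(y)-s(y_0))\bigr)=F .
$$

Thus $F=g$ by (U), and (8) becomes

$$
\sum_ah_a\pi_ag_a=O(z^{k_j}),\qquad\sum_ah_a\pi_a=0,\qquad\sum_ah_a\pi_a\psi_a\ne0.\tag{9}
$$

**Step 4.** Let $M_\varepsilon=(\kappa+\varepsilon hh^{\mathsf T})\,\mathrm{diag}(\pi)$, which is positive for small $|\varepsilon|$. The first two relations in (9) give

$$
M_\varepsilon(g-\mathbf 1)=M(g-\mathbf 1)+O(z^{k_j}).
$$

By (U), the generating functions of $M_\varepsilon$ equal $g+O(z^{k_j+1})$. This is the second assertion.

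The matrix $M_\varepsilon$ is self-adjoint for the inner product weighted by $\pi$, and its Perron eigenvalue is simple. Hence

$$
\frac{d}{d\varepsilon}\Lambda(M_\varepsilon)\Big|_{\varepsilon=0}=\frac{\bigl(\sum_ah_a\pi_a\psi_a\bigr)^2}{\sum_a\pi_a\psi_a^2}>0,
$$

which gives the first assertion. ∎

**Proof of Theorem 7.** We join two models from Theorem 5 by weak links, so that they look alike but one is much more influential.

**Step 1.** Write $\kappa_\varepsilon=\kappa+\varepsilon hh^{\mathsf T}$ for the family of Theorem 5. Fix a small $\varepsilon_-<0$, and put

$$
\chi=\max_a\bigl((I-M_{\varepsilon_-})^{-1}\mathbf 1\bigr)_a,\qquad p=\frac\delta2,\qquad\beta_0=\frac\delta{4\chi}.
$$

The new model has communities $(a,+)$ and $(a,-)$ with proportions $p\pi_a$ and $(1-p)\pi_a$. Call this probability vector $\Pi$. Its matrix of rates is

$$
\mathrm{diag}\Bigl(\frac{\kappa_{\varepsilon_+}}p,\frac{\kappa_{\varepsilon_-}}{1-p}\Bigr)+\beta\mathbf 1\mathbf 1^{\mathsf T},
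$$

so its mean matrix is $X=\mathrm{diag}(M_{\varepsilon_+},M_{\varepsilon_-})+\beta\mathbf 1\Pi^{\mathsf T}$.

For $\varepsilon_+=0$ and $\beta=\beta_0$, this matrix is supercritical. Fix $\varepsilon_+<0$ close enough to zero that it remains so. Now $\Lambda(X)$ is continuous and strictly increasing in $\beta$, and it is less than one at $\beta=0$. It therefore equals one at some $\beta_c\in(0,\beta_0)$.

According to the desired regime, take $\beta=\beta_0$, $\beta=\beta_c$, or $\beta$ slightly below $\beta_c$. By (3), $\liminf_nc^*$ is infinite in the first two cases and at least $1/(1-\Lambda(X))$ in the third. So in all cases we can arrange that $\liminf_nc^*\ge4\chi/\delta$.

**Step 2.** Let $c^-$ list the influences of the communities $(a,-)$. By (3),

$$
c^-\le M_{\varepsilon_-}c^-+\bigl(1+(\beta+o(1))c^*\bigr)\mathbf 1 .
$$

Since $(I-M_{\varepsilon_-})^{-1}$ is nonnegative,

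$$
\limsup_{n\to\infty}\max_a\frac{c^-_a}{c^*}\le\chi\Bigl(\frac\delta{4\chi}+\beta_0\Bigr)=\frac\delta2.\tag{10}
$$

**Step 3.** Let $F=(F^+,F^-)$ be the generating functions of $X$, and let $g^\pm$ be those of $M_{\varepsilon_\pm}$. The series $\zeta=z\exp(\beta\,\Pi^{\mathsf T}(F-\mathbf 1))$ has order one, and (1) reads

$$
F^\pm=\zeta\exp\bigl(M_{\varepsilon_\pm}(F^\pm-\mathbf 1)\bigr).
$$

By (U) in the variable $\zeta$, we have $F^\pm=g^\pm(\zeta)$. Theorem 5 then gives $F^+-F^-=O(z^{k_j+1})$. Since $K\le k_j+1$, the limiting feedback law in community $(a,\pm)$ does not depend on the sign.

**Step 4.** Fix $T$, and reveal the community of each vertex when it is first selected. By symmetry, the feedback law depends on the division into communities only through the community of the selected vertex. Given everything revealed so far, the community of a new vertex therefore has a law within $O(T/n)$ of $\Pi$. Under $\Pi$, the sign is independent of $a$.

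By Step 3, the game can thus be coupled, with failure probability $o(1)$, to one in which the signs are independent of all selections and observations, each being $+$ with probability $p$. So $A_t$ has sign $+$ with probability at most $p+o(1)$. Together with (10), this gives $\mathbb Ec_{A_t}/c^*\le\delta+o(1)$ for every $t\le T$. ∎

## 8. Proof of Theorem 6

Let $a_i$ be the community of vertex $i$. Let $\mathcal E$ be the event that $V_0$ meets every community and that

$$
\bigl|\widehat p_{i,k}-\mathbb P[B(a_i)=k]\bigr|\le\eta\qquad\text{for all }i\in V_0\text{ and }k<K .
$$

We have $m\eta^2\ge\log T$. Local convergence and Hoeffding's inequality give, for large $T$,

$$
\limsup_{n\to\infty}\mathbb P[\mathcal E^c]\le Se^{-m\min_a\pi_a}+2mKe^{-2m\eta^2}\le\frac1T .
$$

We claim that for large $T$, on $\mathcal E$, step 4 selects a vertex $i$ with $r_{a_i}(M)=1$. By Lemma 9, the claim implies $\overline R_T\le m^2+1$, which is at most $2\log^3T$ for large $T$.

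Two different series among $g_1,\dots,g_S$ differ in a coefficient of order at most $\nu(M)<K$. For large $T$, each such difference exceeds $4\eta$ in absolute value. On $\mathcal E$, the set $U$ then contains exactly one vertex for each distinct series.

Suppose that the claim fails for a sequence of outcomes in $\mathcal E$ with $T\to\infty$. Number the elements of $U$ as $1,\dots,u$, and pass to a subsequence along which their communities $a_1,\dots,a_u$ are fixed. Put $f_i=g_{a_i}$ and

$$
X^0_{ij}=\sum_{b:\,g_b=f_j}M_{a_ib}>0 .
$$

By (1),

$$
\log(f_i/z)=\sum_jX^0_{ij}(f_j-1).\tag{11}
$$

Since $\mathbb P[B(a_i)=1]>0$, the coefficients of $\log(\widehat g_i/z)$ up to $z^{K-2}$ are smooth functions of $\widehat p_{i,1},\dots,\widehat p_{i,K-1}$ near their true values. Hence $X^0$ has residuals $O(\eta)$ in step 3, and it is feasible for large $T$.

The entries of the optimal matrix $X$ are therefore at least $\min_{i,j}X^0_{ij}$. Its row sums are bounded, by the constraints on the constant coefficients. Along a further subsequence, $X$ converges to a positive matrix $X^\infty$. Passing to the limit in the constraints and using (11), we obtain

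$$
\sum_j(X^0_{ij}-X^\infty_{ij})(f_j-1)=O(z^{K-1}).
$$

The constant term vanishes, so the left side belongs to the span of the $g_a$. Since $K-1>\nu(M)$, it is identically zero. Thus (11) holds with $X^\infty$ in place of $X^0$, and by (U) the $f_i$ are the generating functions of $X^\infty$.

The families $(f_i)$ and $(g_a)$ consist of the same series, so (4) gives $r_i(X^\infty)=r_{a_i}(M)$ for every $i$. By the continuity of $r$, far enough along the subsequence every maximizer of $r_i(X)$ satisfies $r_{a_i}(M)=1$. This contradiction proves the claim and the theorem. ∎
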